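# Social-Inverse Revisited: Near-Tight Generalization Bounds for Social Contagion Management

Claude

*Autonomous unpublished manuscript*

## Abstract

When a contagion management task is solved with a learned mixture of $K$ diffusion realizations, how many training queries are needed for its empirical performance to generalize? Tong's bound for Social-Inverse requires more than $K$, although the accompanying realizability guarantee can require $K$ to be exponential in the network size. We determine the optimal bound of this type, up to logarithmic factors, for every fixed approximation ratio below one and every fixed, sufficiently small margin. The answer depends on the task. With $n$ nodes, edge set $E$, budget $k$, margin $\beta$ and unrestricted $K$, the complexity is $\min\{n^2,n\sqrt{k|E|}\}/\beta^2$ for diffusion enhancement. For diffusion containment it is $n^2/\beta^2$, even on graphs with $O(n\ln n)$ edges. We also obtain the dependence on every intermediate value of $K$, and a rate of $\tilde O(1/m)$ in the sample size $m$ when the empirical risk vanishes.

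## 1 Introduction

**Learning contagion decisions.** Diffusion enhancement (DE) selects seeds that reach a given audience, and diffusion containment (DC) selects seeds that block a given negative cascade. Social-Inverse [1] handles both tasks under an unknown diffusion model. It scores decisions by a weighted sum over $K$ realizations, and it fits the weights to past decisions, which may come from the other task.

**The dimension barrier.** The main theorem of [1] bounds the generalization error by an empirical margin risk plus a term of order at least $\sqrt{K/(\beta^2m)}$. That term is infinite if any weight is zero. The realizability theorem of [1] takes $K$ at least quadratic in the largest likelihood ratio between the true and the sampling model. This ratio is $1.2^{|E|}$ when the two models keep edges independently with probabilities $0.6$ and $0.5$.

General bounds for linear scores remain linear in $K$ [4, 5]. The sampling argument for voting classifiers [6] can be adapted to give complexity $\tilde O(n\ln K/\beta^2)$. We regard that as the baseline to beat. It becomes $\tilde O(n|E|/\beta^2)$ when $\ln K$ is of order $|E|$.

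**Contribution.** Put $\Lambda=\ln K$ and $\Lambda_0=\min\{\Lambda,n\}$, and define
$$
B_{\rm DE}=\min\Big\{n^2,\sqrt{n\Lambda(n+k\Lambda_0)}\Big\},\qquad B_{\rm DC}=n\Lambda_0,\qquad d_T=\min\{K,\ B_T/\beta^2\}. \tag{1}
$$
For a task $T$ and empirical risk $\hat{\mathcal L}$, we bound the generalization gap by
$$\tilde O\Big(\sqrt{\hat{\mathcal L}\,d_T/m}+d_T/m\Big),$$
uniformly over nonnegative weights. Here $\tilde O$ hides powers of $\ln(nm/\beta)$, but not of $\ln K$. We prove a matching lower bound for fixed $\beta$, and more generally for $\beta^{-2}=O(\Lambda_0)$.

At a constant budget, the complexity of DE therefore grows as $n\sqrt{\ln K}$ until it reaches $n^2$. For unrestricted $K$, the baseline improves from $n^2$ to $n^{3/2}$ for DE on sparse graphs, and from $n^3$ to $n^2$ for both tasks on dense graphs.

**Roadmap.** Sec. 2 fixes the setting, Sec. 3 states the results, and Sec. 4 discusses what remains open. Proofs are in Appendix A and related works in Appendix B.

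## 2 Preliminaries

### 2.1 Stochastic diffusion model

We use the model of [1]. Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and at least one edge. A *realization* $r$ is a subgraph with positive transmission times. Write $\mathrm{dist}_r(S,v)$ for the shortest travel time from $S$ to $v$, which is $0$ if $v\in S$ and $\infty$ if there is no path. Each node joins the first cascade that reaches it, and the negative cascade wins ties.

### 2.2 Social contagion management tasks

An abstract task consists of queries $X\subseteq V$, feasible decisions $Y\subseteq V$, and nonnegative kernels $f_r(X,Y)$. In DE and DC, the decisions are the sets with $|Y|\le k$, where $1\le k\le n$, and $f_r=\sum_{v\in V}\phi_{r,v}$.

**Problem 1 (DE).** The query is the audience, and $\phi_{r,v}(X,Y)=\mathbf 1[v\in X\text{ and }\mathrm{dist}_r(Y,v)<\infty]$.

**Problem 2 (DC).** The query is the negative seed set, and $\phi_{r,v}(X,Y)=\mathbf 1[\mathrm{dist}_r(Y,v)<\mathrm{dist}_r(X,v)\text{ or }\mathrm{dist}_r(X,v)=\infty]$.

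**Remark 1.** We take DE queries to satisfy $|X|\ge k$ and DC queries to satisfy $|V\setminus X|\ge k$. Other queries need no learning, since $X$, respectively $V\setminus X$, is then optimal under every model.

### 2.3 Social-Inverse and its risks

Fix realizations $r_1,\dots,r_K$, with $K\ge3$. For a nonzero weight $w\ge0$, let
$$H_w=\sum_iw_if_{r_i},\qquad H_w^*(X)=\max_YH_w(X,Y).$$
Social-Inverse answers $X$ with an $\alpha$-approximate maximizer of $H_w(X,\cdot)$.

**Definition 1 (Risks).** Fix a loss $l(X,Y)\in[0,1]$ and $0<\beta<\alpha\le1$. Let
$$I_w^a(X)=\{Y:H_w(X,Y)\ge aH_w^*(X)\},\qquad \ell_w^a(X)=\max_{Y\in I_w^a(X)}l(X,Y).$$
For iid queries $X_1,\dots,X_m\sim\mathcal D$, define
$$\mathcal L(w)=\mathbb E_{X\sim\mathcal D}\,\ell^\alpha_w(X),\qquad \hat{\mathcal L}(w)=\frac1m\sum_i\ell_w^{\alpha-\beta}(X_i).$$

Thus $\mathcal L(w)$ is the error of the least favorable $\alpha$-approximate inference rule. The set $I_w^{\alpha-\beta}(X)$ is contained in the margin set of [1], so $\hat{\mathcal L}$ is at most the empirical risk used there. The gap in [1, Theorem 1] is
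$$
\frac{\|w\|^2}{m}+\sqrt{\frac{\gamma^2\|w\|^2/2+\ln(m/\delta)}{2(m-1)}},\qquad
\gamma=\frac{\alpha^2+1}{\alpha\beta\min_pw_p}\sqrt{2\ln\frac{2mK}{\|w\|^2}}. \tag{2}
$$

## 3 Generalization analysis

### 3.1 Upper bounds

Let $\rho(w)$ be the ratio of the largest entry of $w$ to its smallest nonzero entry.

**Theorem 1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every nonzero $w\ge0$ satisfies*
$$
\mathcal L(w)\le\hat{\mathcal L}(w)+C\Big(\sqrt{\hat{\mathcal L}(w)\,\xi}+\xi\Big),\qquad \xi=\frac{D+\ln(1/\delta)}m,
$$
*in each of the following cases:*

*(a) the task is arbitrary and $D=K\ln\frac{2+\ln\rho(w)}{\beta}$;*

*(b) the task is $T\in\{\mathrm{DE},\mathrm{DC}\}$ and $D=d_T\ln^2(nm/\beta)$.*

Part (b) is the main result. Part (a) is an elementary complement that covers the remaining tasks of [1]. Whenever (2) is below one, we have $\gamma^2\|w\|^2/2\ge4\beta^{-2}\max\{K,\rho(w)^2\}\ln(2K)$, so even (a) is never worse than (2) by more than a constant factor.

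**Remark 2.** Bound (2) concerns inference with $\bar w\sim N(\gamma w,I)$, a step that [1] calls optional. Theorem 1 covers this version too, with the term $\|w\|^2/m$ added.

To see this, let $\varepsilon_0=\alpha\beta/(1+\alpha^2)$. By the Gaussian tail bound, $|\bar w_p-\gamma w_p|\le\varepsilon_0\gamma w_p$ for all $p$, except with probability $\|w\|^2/m$. The prediction then lies in $I_w^{\alpha'}(X)$ for $\alpha'=\alpha(1-\varepsilon_0)/(1+\varepsilon_0)$. Apply Theorem 1 with ratio $\alpha'$ and margin
$$\beta'=\alpha'-(\alpha-\beta)=\beta\,\frac{1-\alpha^2+\alpha\beta}{1+\alpha^2+\alpha\beta}.$$
The empirical risk is unchanged. We always have $\beta'\ge\beta^3/3$, which costs a constant factor in (a). For the ratio $\alpha=1-1/e$ used for DE and DC, we have $\beta'\ge0.4\beta$, which costs a constant factor in (b).

The same analysis applies to the source decisions used in a task migration.

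**Corollary 1.** *Let $(X_i,Y_i)_{i\le m}$ be iid pairs of a source task $T\in\{\mathrm{DE},\mathrm{DC}\}$. With probability at least $1-\delta$, every $w$ with $Y_i\in I_w^\alpha(X_i)$ for all $i$ satisfies $\Pr[Y\notin I_w^{\alpha-\beta}(X)]\le C\xi$ on a fresh pair, where $\xi$ is as in Theorem 1(b).*

### 3.2 Lower bounds

The next theorem shows that each regime of (1), and both terms of Theorem 1, are needed.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $T\in\{\mathrm{DE},\mathrm{DC}\}$, $3\le k\le cn$, $K\ge1/c$ and $0<\beta\le c$, and put*
$$d_T^-=\min\big\{K,\ B_T\min\{\beta^{-2},\Lambda_0\}\big\}.$$
*There exist an $n$-node graph, $K$ realizations, a binary loss and an integer $d\ge c\,d_T^-/\ln^2n$ such that the following holds. For every $m\ge d$ and $L\in[0,1]$ there is a distribution $\mathcal D$ under which, with probability at least $c$, some $w$ satisfies*
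$$\hat{\mathcal L}(w)\le L,\qquad \mathcal L(w)-\hat{\mathcal L}(w)\ge c\Big(\sqrt{Ld/m}+d/m\Big).$$
*If $K\ge n^6$, one can take $d\ge c\,d_T^-$.*

**Corollary 2.** *For every $K$, Theorem 1(b) holds with $d_{\rm DE}$ replaced by $\beta^{-2}\min\{n^2,n\sqrt{k|E|}\}$ and $d_{\rm DC}$ replaced by $\beta^{-2}n^2$.*

*For $\alpha,k$ as in Theorem 2 and $n^{-1/2}\le\beta\le c$, both quantities are attained by $d$, up to constants, for suitable $K$. For DE this holds for every order of $|E|$ between $n$ and $n^2$. For DC it holds with $|E|=O(n\ln n)$.*

Theorem 2 concerns bounds that hold for all losses and inference rules, as (2) does. The square-root dependence also appears for arbitrary learners and natural losses.

**Theorem 3.** *Let $k=1$, $n\ge12$ and $K\ge n^2$. There are a DE instance and a query distribution such that every learner given $m\le c_0B_{\rm DE}$ optimal query-decision pairs has, for some true mixture of the $K$ realizations, probability at least $1/4$ of returning a decision worth at most half the optimum. Here $c_0>0$ is absolute.*

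In that instance the true weight has zero empirical risk under the zero-one loss whenever $\alpha-\beta>1/2$. By Theorem 1, minimizing $\hat{\mathcal L}$ therefore achieves any constant error with $\tilde O(B_{\rm DE})$ pairs.

## 4 Further discussion

**Future directions.** The dependence on $\beta$ is open when $\beta^{-2}$ is much larger than $\Lambda_0$. Our hard instances use mixtures with strongly correlated edges. These are legitimate Social-Inverse hypotheses, but a class restricted to independent edges may have smaller complexity.

**Limitations.** Like [1, Theorem 1], our bound does not say when source decisions lead to a small empirical risk on the target task. The results are statistical and give no efficient training method for exponential $K$. Theorem 2 does not rule out better bounds for a particular loss or inference algorithm.

## References

[1] G. Tong. Social-Inverse: Inverse decision-making of social contagion management with task migrations. NeurIPS, 2022.

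[2] G. Tong. USCO-Solver: Solving undetermined stochastic combinatorial optimization problems. NeurIPS, 2021.

[3] G. Tong, P. Zhao, M. Samizadeh. Query-decision regression between shortest path and minimum Steiner tree. arXiv:2402.02211.

[4] O. El Balghiti, A. Elmachtoub, P. Grigas, A. Tewari. Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488.

[5] P. Fatemi, H. Maskan, S. Sra, P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.

[6] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Annals of Statistics, 1998.

[7] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, J. Nelson. Margin-based generalization lower bounds for boosted classifiers. arXiv:1909.12518.

[8] K. G. Larsen, N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

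[9] X. He, K. Xu, D. Kempe, Y. Liu. Learning influence functions from incomplete observations. arXiv:1611.02305.

[10] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[11] Y. Tang, X. Xiao, Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. SIGMOD, 2014.

[12] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740.

[13] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182.

[14] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Put $\eta=\beta/4$. A nonnegative function $F$ is *accurate for $w$ at $X$* if $|F(X,Y)-H_w(X,Y)|\le\eta H_w^*(X)$ for all feasible $Y$. We use two lemmas, proved in Secs. A.1.1 and A.1.2.

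**Lemma 1.** *Fix a countable family $\mathcal F$ of nonnegative functions and positive numbers $\pi(F)$ with sum at most one. With probability at least $1-\delta$, the following holds for all $w$ and $F\in\mathcal F$. If $F$ is accurate for $w$ at every $X_i$ and on a set of $\mathcal D$-measure at least $1-1/m$, then*
$$\mathcal L(w)\le\hat{\mathcal L}(w)+\sqrt{2\hat{\mathcal L}(w)x}+2x+\frac1m,\qquad x=\frac1m\ln\frac1{\pi(F)\delta}.$$

**Lemma 2.** *For $T\in\{\mathrm{DE},\mathrm{DC}\}$ there is a family $\mathcal F$ with $\ln|\mathcal F|=O(d_T\ln^2(nm/\beta))$ and the following property. For each $w$ there is a random $F\in\mathcal F$ that is inaccurate at any fixed query with probability at most $1/(4m)$.*

For (a), scale the smallest nonzero entry of $w$ to one, and round each nonzero entry up to a power $(1+\eta)^j$ with $j\ge0$. The resulting score is accurate everywhere. In each coordinate, give mass $1/2$ to zero and mass $1/((j+2)(j+3))$ to exponent $j$, and let $\pi$ be the product. All exponents are $O(1+\ln\rho(w)/\beta)$, so $\ln(1/\pi(F))=O(D)$. Lemma 1 gives the claim.

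For (b), let $\pi$ be uniform on the family of Lemma 2. Fix any sample and any $w$. The random $F$ is inaccurate at some $X_i$ with probability at most $1/4$. By Markov's inequality, it is inaccurate on a set of measure above $1/m$ with probability at most $1/4$. Hence some $F$ meets the hypotheses of Lemma 1. ∎

#### A.1.1 Proof of Lemma 1

Let $a=\alpha-\beta/2$ and $F^*(X)=\max_YF(X,Y)$, and put $J_F(X)=\{Y:F(X,Y)\ge aF^*(X)\}$. Accuracy at $X$ gives $|F^*-H_w^*|\le\eta H_w^*$. Since $\alpha-\eta\ge a(1+\eta)$ and $a(1-\eta)-\eta\ge\alpha-\beta$, it follows that
$$I_w^\alpha(X)\subseteq J_F(X)\subseteq I_w^{\alpha-\beta}(X).\tag{3}$$

Let $\mu_F$ and $\hat\mu_F$ be the true and empirical means of $\max_{Y\in J_F(X)}l(X,Y)$. The Chernoff lower tail and a union bound give $\mu_F\le\hat\mu_F+\sqrt{2\mu_Fx}$ for all $F$, with probability at least $1-\delta$. Solving for $\mu_F$ yields
$$\mu_F\le\hat\mu_F+\sqrt{2\hat\mu_Fx}+2x.$$
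By (3), $\mathcal L(w)\le\mu_F+1/m$ and $\hat\mu_F\le\hat{\mathcal L}(w)$. ∎

#### A.1.2 Proof of Lemma 2

Scale $w$ to a probability vector, fix $X$, and write $H^*=H_w^*(X)$. Seeding $k$ nodes inside $X$ (for DE) or outside $X$ (for DC) shows that $H^*\ge k$. We build three families and take the smallest one that applies.

**A net.** The simplex has an $\ell_1$-net of radius $\eta/n$ and size at most $(3n/\eta)^K$. Since $0\le f_r\le n$, the nearest net point gives a score that is accurate everywhere. This accounts for the term $K$ in (1).

**A concentration bound.** The other two families use sampling. Put $t=\lceil10\eta^{-2}\ln(64nm)\rceil$. Suppose that for each $Y$, the variable $Z_Y$ is a sum of independent terms in $[0,H^*/(kt)]$ and has mean at most $H^*$. There are at most $(2n)^k$ decisions, so Bernstein's inequality gives
$$\Pr\big[\exists Y:|Z_Y-\mathbb EZ_Y|>\eta H^*/2\big]\le2(2n)^ke^{-\eta^2kt/10}\le\frac1{16m}.\tag{4}$$

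**Sampling node by node.** For each node $v$, independently draw $r_{v,1},\dots,r_{v,t}$ from $w$, and set
$$F=\frac1t\sum_{v\in V}\sum_{i\le t}\phi_{r_{v,i},v}.\tag{5}$$
This has mean $H_w$, and each term is at most $1/t\le H^*/(kt)$. So (4) applies.

For fixed $v$, the function $\phi_{r,v}$ is determined by the index of $r$. It is also determined by the ranks of the $n$ distances to $v$, with a separate symbol for $\infty$. It therefore has at most $\min\{K,(n+1)^n\}$ possibilities, and $\ln|\mathcal F|=O(nt\Lambda_0\ln n)$. This settles DC and gives the term $n^2$ for DE.

**Heavy and light nodes.** For the remaining DE term we may assume $\Lambda\le n^2$, since otherwise $B_{\rm DE}=n^2$. Let $P_{r,v}$ be the set of nodes that reach $v$ in $r$. It contains $v$ and determines $\phi_{r,v}$. Define
$$a_v=\mathbb E_{r\sim w}\min\{1,k|P_{r,v}|/n\}.$$
A decision formed by $k$ independent uniform nodes meets a set $P$ with probability at least $1-e^{-k|P|/n}\ge\frac12\min\{1,k|P|/n\}$. Its expected score is at most $H^*$, so
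$$\sum_{v\in X}a_v\le2H^*.\tag{6}$$
Fix a threshold $\theta>0$ and let $U=\{v:a_v>\theta\}$. This set does not depend on $X$, and (6) gives $|X\cap U|\le2H^*/\theta$.

For the nodes in $U$, draw $t'=\lceil2kt/\theta\rceil$ common realizations from $w$, and average $\sum_{v\in U}\phi_{r,v}$ over them. Each term of the average is at most $2H^*/(\theta t')\le H^*/(kt)$. For the other nodes, use (5) with the sum restricted to $V\setminus U$. Let $F$ be the sum of the two estimates. Applying (4) to each shows that $F$ is inaccurate at $X$ with probability at most $1/(8m)$.

We now encode $F$. The set $U$ and the common realizations take $O(n+t'\Lambda)$ bits. A sampled set $P=P_{r,v}$ with $v\notin U$ is encoded by listing its elements if $|P|\le n/k$. Otherwise it is encoded by the index of $r$ or by its indicator vector, whichever is shorter. Including flags and delimiters, either case takes
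$$O\big((n/k+\Lambda_0)\ln n\cdot\min\{1,k|P|/n\}\big)$$
bits. Since $a_v\le\theta$ outside $U$, the expected total length is at most
$$b=O\Big(n+\Lambda+t\ln n\,\Big[\frac{k\Lambda}\theta+\theta n\Big(\frac nk+\Lambda_0\Big)\Big]\Big).$$
Choose $\theta$ to equalize the bracketed terms. Then $b=O\big(t\ln n\sqrt{n\Lambda(n+k\Lambda_0)}\big)$, and neither $\theta$ nor $b$ depends on $w$.

Let $\mathcal F$ consist of all functions with a code of length at most $2b$. By Markov's inequality, $F\in\mathcal F$ with probability at least $1/2$. Conditioned on this event, it is inaccurate at $X$ with probability at most $1/(4m)$. ∎

### A.2 Proof of Theorem 2

In this section constants may depend on $\alpha$. Taking $c$ small makes $n$ large. The theorem follows from the next lemma, proved in Sec. A.2.1.

**Lemma 3.** *Under the hypotheses of Theorem 2, there is an instance with queries $X^0,X^1,\dots,X^d$, with $d$ as claimed, such that $l(X^0,\cdot)=0$ and the following holds. For each $\sigma\in\{0,1\}^d$, some $w$ has $\ell^\alpha_w(X^i)=\ell_w^{\alpha-\beta}(X^i)=\sigma_i$ for all $i\ge1$.*

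Give each of $X^1,\dots,X^d$ probability $\pi$, and give the remaining mass to $X^0$. Let $\hat\pi_i$ be the empirical frequencies.

If $L\le d/m$, take $\pi=1/(2m)$ and let $\sigma$ mark the unseen queries. Each is unseen with probability at least $1/2$, so at least $d/4$ are unseen with probability at least $1/3$. Then $\hat{\mathcal L}=0$ and $\mathcal L\ge d/(8m)$.

If $L>d/m$, take $\pi=L/(2d)$ and $\sigma_i=\mathbf 1[\hat\pi_i<\pi]$. Then $\hat{\mathcal L}\le L$, and the gap is $Z=\sum_i(\pi-\hat\pi_i)_+$. Each $m\hat\pi_i$ has variance $v=m\pi(1-\pi)\ge1/4$ and fourth central moment at most $3v^2+v\le7v^2$. Hölder's inequality gives
$$\mathbb EZ\ge\frac d{2m}\sqrt{v/7}=\Omega\big(\sqrt{Ld/m}\big).$$
Also $\mathbb EZ^2\le d^2v/m^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/112$. ∎

#### A.2.1 Proof of Lemma 3

We need a way to store $q$ bits in coverage probabilities. The following lemma is proved in Sec. A.2.2.

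**Lemma 4.** *There is an absolute constant $C_0$ such that for every $q\ge1$ there are $N\le C_0q$ and sets $Z_1,\dots,Z_q\subseteq[N]$ with the following property. For each $x\in\{0,1\}^q$, some $\psi_x\in[0,1]^N$ satisfies, for all $i$,*
$$\frac1N\Big(|Z_i|+\sum_{t\notin Z_i}\psi_x(t)\Big)=\frac34+\varepsilon x_i,\qquad\varepsilon=\frac1{64\sqrt q}.$$

We also need a code. For $\kappa\ge1$, put $\kappa'=\lceil\kappa/2\rceil$. There are $\nu=\Omega(\kappa)$, with $1\le\nu\le\kappa$, and sets $S_\tau\subseteq[\kappa]$ indexed by $\tau\in\{0,1\}^\nu$ such that
$$S_0=\emptyset,\qquad|S_\tau|=\kappa'\ \ (\tau\ne0),\qquad|S_\tau\cap S_{\tau'}|\le3\kappa'/4\ \ (\tau\ne\tau').\tag{7}$$
For bounded $\kappa$, take $\nu=1$. For large $\kappa$, choose the sets at random. Hoeffding's inequality bounds the failure probability of a pair by $e^{-\Omega(\kappa)}$, and a union bound gives (7).

**The network for DE.** We use positive integers $g,h,p,q,a,\kappa$, where $a\mid g$, $\kappa\mid h$ and $\kappa\le\kappa_0:=\lfloor(k-1)/2\rfloor$. Note that $\kappa_0\ge k/4$. Put
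$$M=\frac{5k}{\alpha(1-\alpha)},\qquad s=\Big\lceil\Big(1+\frac Mk\Big)\frac{ghk}{a\kappa}\Big\rceil.$$
The network has the following nodes, padded to $n$ with isolated ones:

- Disjoint *groups* $W_1,\dots,W_g$ of $s$ nodes each. They are arranged in batches of $a$ groups, and $\lambda(j)\in[a]$ is the position of group $j$ in its batch.
- For each $b\in[h]$, *controls* $u_b$, $y_{b,1},\dots,y_{b,p}$, $z_{b,1},\dots,z_{b,q}$, and *relays* $e_{b,1},\dots,e_{b,a}$.
- Two *anchors* $o,o'$, and $\lfloor n/4\rfloor$ isolated *tag nodes*.

There are two layouts. In the *shared* layout, $h=\kappa$, and the nodes $y_{b,\mu},z_{b,i},e_{b,\lambda}$ are identified across $b$, while the $u_b$ remain distinct. In the *separate* layout, nothing is identified, $a=1$ and $\kappa=\kappa_0$.

**The weights.** Given data $x_{j,b,\mu}\in\{0,1\}^q$ for $j\in[g]$, $b\in[h]$ and $\mu\in[p]$, let $w$ be the law of the following random realization. Exactly one alternative occurs, and all kept edges have time $1$.

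1. For each batch and each $b\in[h]$, there is an alternative of probability $k/(\kappa s)$. In it, draw $t\in[N]$ uniformly. For each group $j$ of the batch, put $e=e_{b,\lambda(j)}$. Keep all edges from $e$ to $W_j$, the edge $u_b\to e$, and the edges $z_{b,i}\to e$ with $t\in Z_i$. Keep each edge $y_{b,\mu}\to e$ independently with probability $\psi_{x_{j,b,\mu}}(t)$.
2. With probability $M/s$, keep the edges from $o$ to all group nodes. With conditional probability $\zeta$, chosen below, also keep those from $o'$.
3. Otherwise, keep no edge.

The choice of $s$ makes these probabilities valid. Over all data, at most $ghN2^{ap}+3$ realizations occur.

**The queries.** A query for group $j$ is $W_j$ together with four tag nodes. We claim that its optimum $H^*$ is independent of the query, the data and $\zeta$, and that
$$M\le H^*\le M+5k.\tag{8}$$
A control with index $b$ reaches $W_j$ only through $e_{b,\lambda(j)}$, and $o$ dominates $o'$. So some optimal decision uses only relays, $o$ and query nodes. The scores of such decisions involve neither the data nor $\zeta$, and they agree across queries up to relabeling.

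For (8), the anchor $o$ alone scores $M$, and query nodes contribute at most $k$. Relays contribute at most $k$ in the shared layout, and at most $k\cdot k/\kappa\le4k$ in the separate layout.

**The network for DC.** Use the shared layout with $a=1$. Let all groups be the same $s$-node set $W$, and let the single relay be a member of $W$ (omitting its self-loop). Add a root with an edge of time $3$ to every other node, kept in every realization.

Add also a set $\Gamma$ of $2\lceil\log_2(2g)\rceil$ *gates*, and choose distinct subsets $\Gamma_1,\dots,\Gamma_g$ of size $|\Gamma|/2$. In the type-1 alternatives of group $j$, additionally keep all edges from $\Gamma_j$ to $W$, with time $1$. A query for group $j$ consists of the root, $\Gamma\setminus\Gamma_j$ and four tag nodes.

Under this query, every node outside $W\cup Y$ becomes negative. In an alternative of another group $j'$, some gate of $\Gamma_{j'}$ is a negative seed. It reaches $W$ at time $1$ and wins ties, so no unseeded node is saved. In the alternatives of group $j$ and in alternative 2, the negative cascade needs time $3$ to reach $W$, whereas paths from controls and anchors have length at most $2$.

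Consequently, a decision $Y$ made of controls and anchors has its DE score plus $|Y|$. Every decision scores at most $k+s(k/s+M/s)=M+2k$. This is attained by $o$, one gate of $\Gamma_j$, and $k-2$ tag nodes outside the query. So $H^*$ is again a constant satisfying (8).

**Storing and reading bits.** Partition $[h]$ into blocks $J$ of size $\kappa$, each identified with $[\kappa]$. For each address $\iota=(j,J,\mu,i)$, with $\mu\in[p]$ and $i\in[q]$, we store an arbitrary message $\sigma_\iota\in\{0,1\}^\nu$ by setting
$$x_{j,b,\mu}(i)=\mathbf 1[b\in S_{\sigma_\iota}]\qquad(b\in J).$$
For $\tau\ne0$, define the test decision
$$Y_{\iota,\tau}=\{o'\}\cup\{y_{b,\mu},z_{b,i}:b\in S_\tau\}\cup\{u_b:b\in J\setminus S_\tau\}.$$
All tests have the same size, which is at most $2\kappa+1\le k$. By Lemma 4, the score of $Y_{\iota,\tau}$ on a query for group $j$ is
$$\zeta M+\frac k\kappa\Big(\kappa-\frac{\kappa'}4+\varepsilon|S_\tau\cap S_{\sigma_\iota}|\Big),$$
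plus the common test size in DC. For $\tau=\sigma_\iota$, this equals $\zeta M+V_1$ for a constant $V_1\in[0,2k]$. For $\tau\ne\sigma_\iota$, it is smaller by at least $\varepsilon k/8$, by (7).

Set $\zeta=(\alpha H^*-V_1)/M$. This lies in $[0,1]$ by (8), because $\alpha M\ge2k$ and $\alpha M+5k\le M$. A matching test now scores exactly $\alpha H^*$. If $q\le c_1\beta^{-2}$ for a small constant $c_1$, then $\varepsilon k/8>2\beta M\ge\beta H^*$. Every nonmatching test then scores below $(\alpha-\beta)H^*$.

For each address $\iota$ and each position $\chi\in[\nu]$, create a query for the group of $\iota$ with its own four-element tag set. On this query, give loss one exactly to the tests $Y_{\iota,\tau}$ with $\tau(\chi)=1$. Then both $\ell_w^\alpha$ and $\ell_w^{\alpha-\beta}$ equal $\sigma_\iota(\chi)$. One more tag set supplies $X^0$. We have stored
$$d=g(h/\kappa)pq\nu=\Omega(ghpq)$$
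bits.

**Choosing the parameters.** Let $n'=c_2n$ for a small constant $c_2$, and take $c\le c_2$. The following conditions suffice:

- $g^2hk/(a\kappa)\le n'$ for DE, and $gk\le n'$ for DC;
- $p\le n'$ in the shared layout, and $hp\le n'$ in the separate layout;
- $q\le\min\{p,c_1\beta^{-2}\}$ and $ghN2^{ap}+3\le K$.

Indeed, they imply $gh\le n'$, and that there are $O(n'+\ln n)\le3n/4$ nodes other than tags and padding. They also imply $d\le n^3$, so there are enough tag sets. Any further realizations receive weight zero.

*Case $K<n^6$.* Always $B_{\rm DE}\le\sqrt2\,n\Lambda_0$, so here $d_T^-=O(\min\{K,n\}\ln^2n)$. Take $p=q=a=1$, and put $b_0=\lfloor\min\{n'/4,(K-3)/(2C_0)\}\rfloor$.

If $b_0\le\kappa_0$, use the shared layout with $g=1$ and $h=\kappa=b_0$. Otherwise put $\kappa=\kappa_0$. For DE, use the separate layout with $g=1$ and $h=\kappa\lfloor b_0/\kappa\rfloor$. For DC, take $h=\kappa$ and $g=\lfloor b_0/\kappa\rfloor$. In each case the conditions hold and $d=\Omega(b_0)=\Omega(\min\{K,n\})$.

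*Case $K\ge n^6$.* Take
$$\kappa=\kappa_0,\qquad p=\lfloor\min\{\Lambda/2,n'\}\rfloor=\Theta(\Lambda_0),\qquad q=\lfloor\min\{p,c_1\beta^{-2}\}\rfloor.$$
Whenever $ap\le\Lambda/2$, the number of realizations is at most $C_0n^2\sqrt K+3\le K$. It remains to achieve $ghp=\Omega(B_T)$.

- For DC, take $h=\kappa$ and $g=\lfloor n'/k\rfloor$. Then $ghp=\Theta(n\Lambda_0)$.
- For DE with $kp\ge n'/4$, use the shared layout with
$$a=\big\lfloor\min\{\Lambda/(2p),n'/k\}\big\rfloor,\qquad g=a\big\lfloor\sqrt{n'/(ak)}\big\rfloor.$$
Then $g^2k/a\le n'$, and
$$ghp=\Theta(p\sqrt{ank})=\Theta\big(\min\{\sqrt{nk\Lambda\Lambda_0},\,n\Lambda_0\}\big).$$
This is $\Omega(B_{\rm DE})$, because $n=O(k\Lambda_0)$ and $B_{\rm DE}\le\sqrt2\,n\Lambda_0$.
- For DE with $kp<n'/4$, we have $p=\lfloor\Lambda/2\rfloor$ and $B_{\rm DE}=O(n\sqrt\Lambda)$. Use the separate layout with $h=\kappa\lfloor n'/(4p\kappa)\rfloor$ and $g=\lfloor\sqrt p\rfloor$. Then $g^2hk/\kappa\le4ph\le n'$ and $ghp=\Theta(n\sqrt\Lambda)$. ∎

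#### A.2.2 Proof of Lemma 4

Let $\omega$ be uniform in $\{\pm1\}^q$ and let $u$ be a unit vector. Then $\langle u,\omega\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $\Pr[|\langle u,\omega\rangle|\ge1/2]\ge3/16$.

These events are unions of two halfspaces, so they form a class of VC dimension $O(q)$. By VC uniform convergence, there are $N'=O(q)$ points $\omega_t$ such that each event contains at least an eighth of them. Hence
$$\frac1{N'}\sum_t|\langle u,\omega_t\rangle|\ge\frac{\|u\|}{16}\quad\text{for all }u\in\mathbb R^q.$$
The left side is the support function of the convex set $\{\frac1{N'}\sum_ty_t\omega_t:|y_t|\le1\}$. That set therefore contains the ball of radius $1/16$, and in particular the point $x/(16\sqrt q)$. Choose $y$ accordingly.

Append the pairs $(-\omega_t,-y_t)$ to obtain $N=2N'$ rows. Put $Z_i=\{t:\omega_t(i)=-1\}$ and $\psi_x(t)=(1+y_t)/2$. Both $y_t$ and $\omega_t(i)$ now average to zero, so
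$$\frac1N\sum_{t\notin Z_i}(1-\psi_x(t))=\frac1N\sum_t\frac{(1+\omega_t(i))(1-y_t)}4=\frac14-\frac{x_i}{64\sqrt q}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $g=\lfloor\min\{\sqrt{\Lambda/2},n/3\}\rfloor$ and $s=\lfloor n/(3g)\rfloor$. Take $g$ disjoint groups $W_j$ of $s$ nodes, and $gs$ further pairs $\{y_\mu^0,y_\mu^1\}$ divided into $s$ blocks of $g$ pairs.

Given bits $\sigma_{j,\mu}$, the true mixture selects a uniform block. For each pair $\mu$ in that block and each $j$, it keeps all edges from $y_\mu^{\sigma_{j,\mu}}$ to $W_j$. Over all $\sigma$, there are at most $s2^{g^2}\le n\sqrt K\le K$ realizations.

Let $\mathcal D$ be uniform on the $d=g^2s=\Theta(B_{\rm DE})$ queries $W_j\cup\{y^0_\mu,y^1_\mu\}$. On such a query, $y_\mu^{\sigma_{j,\mu}}$ scores $2$ and every other decision scores at most $1$. An optimal pair thus reveals exactly one bit.

Draw $\sigma$ uniformly. If $m\le d/2$, a fresh query is unseen with probability at least $1/2$, and the learner then misses the optimum with probability at least $1/2$. Averaging over $\sigma$ gives the claim. ∎

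### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, repeat the proof of Theorem 1(b) with the function $\mathbf 1[Y\notin J_F(X)]$. By (3), it vanishes on the sample, and it dominates $\mathbf 1[Y\notin I_w^{\alpha-\beta}(X)]$ wherever $F$ is accurate.

For the upper bounds in Corollary 2, use $\Lambda_0\le n$. A DE kernel depends only on the set of kept edges, so merging equal kernels also allows us to assume $\Lambda=O(|E|)$.

For the lower bounds, apply Theorem 2 with $\Lambda$ of any order between $n$ and $n^2$, with $\Lambda\ge n$. Then $d=\Omega(B_T/\beta^2)$. The DE construction uses the shared layout with $a=O(\Lambda/n)$, so it has $O(an)=O(\Lambda)$ edges. The DC construction has $O(n\ln n)$ edges. ∎

## Appendix B Related works

**Learning from decisions.** The score class and the multiplicative margin come from Tong [1, 2], and [1, Theorem 1] is the result improved here. Tong, Zhao and Samizadeh [3] study task shifts between paths and Steiner trees. Their realizability bound is linear in the likelihood ratio, so it too can call for exponential $K$. El Balghiti et al. [4] give generalization bounds for predict-then-optimize. Fatemi et al. [5] prove a tight $K/m$ rate for noiseless inverse optimization with general linear features. Our smaller complexity comes from the structure of diffusion kernels and from the margin.

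**Margin bounds.** Replacing a mixture by a sampled surrogate is the method of Schapire et al. [6], and Lemma 1 is a version of their argument. For binary voting classifiers over $K$ hypotheses, the tight complexity is proportional to $\ln K$ [7, 8]. The form of Theorem 2 follows the existential lower bound of [7]. He et al. [9] obtain logarithmic dependence on the number of random features for additive estimation of influence functions.

**Influence sampling and sketching.** Reverse reachable sets are due to Borgs et al. [10]. Bounding their sizes through a random seed set, as in (6), follows Tang et al. [11]. Reading stored data with selector items and error-correcting codes follows Liberty et al. [12], whose bounds Chierichetti et al. [13] apply to coverage functions. Lemma 4 is a form of Kashin's representation [14]. Those sketching bounds concern a single set function, with no limit on the number of available realizations. To our knowledge, the heavy–light surrogate, the batched and gated networks, and the resulting characterization (1) are new.
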